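\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\Clow}{C_{\mathrm{low}}}
\newcommand{\Cup}{C_{\mathrm{up}}}
\newcommand{\randalg}{\mathcal{A}^{\mathrm{Rand}}}

\title{A short proof of the randomized complexity bounds\\ for underdamped Langevin dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Cao, Lu and Wang. For strongly convex potentials with Lipschitz gradient and a fixed final time $T$, the optimal $L^2$ strong error for $d$-dimensional underdamped Langevin dynamics, started at rest from the minimizer, has order $\sqrt d\,N^{-3/2}$. Here $N$ counts the queries of a randomized algorithm to the gradient, the Brownian motion and a weighted integral of the latter. The lower bound follows from a positive integral kernel and one application of the Cauchy--Schwarz inequality, in all dimensions at once. The upper bound is proved directly for the randomized midpoint method of Shen and Lee. Both prefactors of the original theorem are recovered, for every $N\ge 2\lceil T^2\rceil+1$.
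\end{abstract}

\section{Introduction}

Many algorithms for sampling in high dimension are time discretizations of underdamped Langevin dynamics, and their cost is measured by the number $N$ of gradient evaluations. The randomized midpoint method (RMM) of Shen and Lee \cite{SL} follows the exact solution with strong error $\mathcal O(\sqrt d\,N^{-3/2})$ in dimension $d$. Working in the framework of information-based complexity (IBC), Cao, Lu and Wang \cite{CLW} proved that no randomized algorithm does better. Their lower bound hides small bumps in the gradient of a quadratic potential, and has to answer two questions:
\begin{enumerate}[(i)]
\item how far does a bump move the solution at the final time?
\item how do the effects of the bumps that an adaptive algorithm misses add up, given that the solution depends on them nonlinearly?
\end{enumerate}
In \cite{CLW}, the first is settled by a trapping region in the phase plane and a comparison of ODE systems. The second is settled by partitioning the potentials into equivalence classes of equal size and applying the symmetric chain decomposition of the Boolean lattice in each class. The upper bound is sketched there from estimates in \cite{SL}.

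This paper proves the whole theorem with fewer tools. The variation of constants formula answers (i), and correlating the error with the sum of the unseen signs answers (ii). The same formula also leads to a short proof of the upper bound. Nothing is used beyond elementary It\^o calculus and the inequalities of Gr\"onwall and Cauchy--Schwarz.

\subsection{Underdamped Langevin dynamics.}
Let $W$ be a standard Brownian motion in $\Real^d$. In the scaling of \cite{CCBJ,SL,CLW}, the position and velocity solve
\begin{equation}\label{eq:uld}
\ud X_t=V_t\ud t,\qquad
\ud V_t=-2V_t\ud t-\frac1L\nabla U(X_t)\ud t+\frac{2}{\sqrt L}\ud W_t,\qquad 0\le t\le T,
\end{equation}
with $V_0=0$ and $X_0=x^\star$, the minimizer of $U$. As the noise is additive, there is a solution $X_t(U,\omega)$, $V_t(U,\omega)$ for every continuous Brownian path $\omega$.

\begin{assumption}
For fixed $0<\ell<L<\infty$, the potential belongs to
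\[
\mathcal F:=\bigl\{U\in C^2(\Real^d):\ \ell I\le\nabla^2U(x)\le LI\ \text{ for all }x\in\Real^d\bigr\}.
\]
\end{assumption}

\subsection{Main results.}
A query at $(x,t)\in\Real^d\times[0,T]$ returns
\[
\bigl(\nabla U(x),\,W_t,\,\wt W_t\bigr),\qquad\text{where }\ \wt W_t:=\int_0^te^{2s}\ud W_s .
\]
Write $\Lambda$ for the set of these queries, $\randalg_N$ for the adaptive randomized algorithms that make $N$ of them, and $e_{\mathcal F,\Lambda}(A)$ for the worst-case $L^2$ error of $A$ in approximating $X_T$; see Sec.~\ref{sec:ibc}.

\begin{theorem}[{cf.\ \cite[Theorem 1.1]{CLW}}]\label{thm:main}
Let $d\ge1$, $0<\ell<L$ and $T>0$. For every $N\ge N_0:=2\lceil T^2\rceil+1$,
\begin{equation}\label{eq:main}
\frac{\Clow}{4\pi}\,\sqrt d\,N^{-3/2}\ \le\ \inf_{A\in\randalg_N}e_{\mathcal F,\Lambda}(A)\ \lesssim\ \frac{T^2}{\sqrt L}\,\sqrt d\,N^{-3/2}.
\end{equation}
The implied constant is universal, and, with $\mathsf P$ and $\overline C$ given by \eqref{eq:P} and \eqref{eq:Cbar},
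\begin{equation}\label{eq:Clow}
\Clow:=\sup_{\substack{C_x,\,C_v>0\\ \ell<u<u_R\le L}}
\sqrt{\mathsf P(C_x,C_v,u,T)}\;C_x^2\,\min\{u-\ell,u_R-u\}\;\overline C(C_x,C_v,u_R,L,T)>0 .
\end{equation}
\end{theorem}

\begin{remark}\
\begin{enumerate}[(i)]
\item The constant $\Clow$ is exactly that of \cite{CLW}, and $T^2/\sqrt L$ is at most the upper prefactor $\sqrt{T^3/\ell+T^4/L}$ stated there. Since $N_0$ does not depend on $d$, Theorem~\ref{thm:main} contains \cite[Theorem 1.1]{CLW}.
\item The upper bound is attained by the RMM, so its order optimality is recovered as well.
\item The lower bound is proved for one Brownian path at a time. As in \cite{CLW}, it therefore holds even if the algorithm is given the entire path.
\end{enumerate}
\end{remark}

\subsection{Literature review.}
We describe the closest work and the sources of the ideas used below.

\subsubsection*{Underdamped Langevin algorithms}
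The RMM and its rate are due to Shen and Lee \cite{SL}. Yu, Karagulyan and Dalalyan \cite{YKD} sharpened its Wasserstein guarantees, and Altschuler, Chewi and Zhang \cite{ACZ} analyzed a variant in Kullback--Leibler divergence. Our upper bound is a mean-square local error argument of the kind introduced by Milstein \cite{MT}; see Bou-Rabee and Marsden \cite{BM} for a randomized Hamiltonian integrator of the same order. We use the norm of Cheng, Chatterji, Bartlett and Jordan \cite{CCBJ}, and we evaluate the potential at $X+V/2$, a device found for instance in \cite{SN}. The argument is shorter than that of \cite{SL,CLW} because local errors are measured along the exact solution. One use of It\^o's formula then replaces the moment estimates for the numerical iterates and the coupling to a stationary process.

Theorem~\ref{thm:main} concerns the solution driven by a prescribed Brownian path. Sampling in Wasserstein distance can be cheaper, as shown by Srinivasan and Nagaraj \cite{SN} and by Chen, Chewi, Lu and Zhang \cite{CCLZ}.

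\subsubsection*{Information-based complexity for differential equations}
Averaging over bumps with random signs is Bakhvalov's method for randomized integration \cite{Bak,Nov}; for ODEs, see Heinrich and Milla \cite{HM}. The only earlier proof of the lower bound in \eqref{eq:main} that we know is in \cite{CLW}. From that paper we keep the perturbed quadratic potentials, the observation that the solution is monotone in the perturbation, and the idea of crossing the bumps at bounded speed, which is built into the definition of $\Clow$.

The two devices that shorten the proof are familiar in other settings. Adding a linear term to obtain a positive kernel and an increasing nonlinearity is standard in monotone iteration; see, e.g., \cite{Sat}. The Cauchy--Schwarz step is modeled on an inequality of O'Donnell and Servedio for decision trees \cite{OS}. There one sums the bits that the tree reads, whereas we sum those that it does not read.

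\subsection*{Notation}
We write $p\lesssim q$ or $p=\mathcal O(q)$ when $|p|\le Cq$ for a universal constant $C$, where $|\cdot|$ is the Euclidean norm. We set $Z_t=(X_t,V_t)$ and $f=\nabla U/L$, so $f$ is $1$-Lipschitz. Matrices of size $2\times2$ act blockwise on $\Real^d\times\Real^d$, and $X^{(i)}$ is the $i$th coordinate of $X$.

\section{Preliminaries}

This section specifies the algorithms, derives the integral formula on which both bounds rest, and defines the quantities in \eqref{eq:Clow}.

\subsection{IBC problem setup.}\label{sec:ibc}
The model is that of \cite{CLW}. A deterministic algorithm makes its first query at $(x^\star,0)$. Each of the other $N-1$ queries, and the output in $\Real^d$, is a function of $x^\star$ and of the answers received so far. A randomized algorithm $A(U,\omega,\wt\omega)$ is such an algorithm for each value of a random seed $\wt\omega$, which is independent of $\omega$. Its output is assumed measurable in $(\omega,\wt\omega)$, and its error is
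\[
e_{\mathcal F,\Lambda}(A):=\sup_{U\in\mathcal F}\Bigl(\ee_{\omega,\wt\omega}\,\bigl|X_T(U,\omega)-A(U,\omega,\wt\omega)\bigr|^2\Bigr)^{1/2}.
\]

\subsection{Integral forms and the randomized midpoint method.}
For $a\in[0,1]$, put $\rho=\sqrt{1-a}$ and, for $t\ge0$,
\begin{equation}\label{eq:kernel}
k_a(t)=e^{-(1-\rho)t}\int_0^te^{-2\rho s}\ud s,\qquad
K_a(t)=\begin{bmatrix}k_a(t)\\k_a'(t)\end{bmatrix},\qquad
J_a=\begin{bmatrix}0&1\\-a&-2\end{bmatrix}.
\end{equation}
Then $k_a''+2k_a'+ak_a=0$, $k_a(0)=0$ and $k_a'(0)=1$, so $K_a(t)$ is the second column of $e^{tJ_a}$. From $k_a(t)\le\int_0^te^{-(1+\rho)s}\ud s$ and $k_a'(t)=e^{-(1+\rho)t}-(1-\rho)k_a(t)$ we get
\begin{equation}\label{eq:kbounds}
0\le k_a\le1,\qquad |k_a'|\le1 .
\end{equation}
The drift in \eqref{eq:uld} is $J_aZ_t+(0,\,aX_t-f(X_t))$. Hence, for $s\le t$, variation of constants gives
\begin{equation}\label{eq:duhamel}
Z_t=e^{(t-s)J_a}Z_s+\int_s^tK_a(t-r)\bigl(aX_r-f(X_r)\bigr)\ud r+\frac2{\sqrt L}\int_s^tK_a(t-r)\ud W_r .
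\end{equation}
The last term is defined pathwise by integration by parts and does not depend on $U$. We are free to choose $a$, and will do so in three different ways.

The RMM \cite{SL} discretizes \eqref{eq:duhamel} with $a=0$, where $k_0(t)=(1-e^{-2t})/2$. In this case the last term, denoted by $\Xi_{s,t}$, is a linear combination of $W_t-W_s$ and $\wt W_t-\wt W_s$. Take $n$ steps of length $h=T/n$, with iterates $\hat Z_m=(\hat X_m,\hat V_m)$ and $\hat Z_0=(x^\star,0)$. On the step $[s,t]=[mh,(m+1)h]$, draw a uniform time $\tau\in[s,t]$, independently of $W$ and of the other steps, and set
\begin{equation}\label{eq:rmm}
\begin{aligned}
Y&=\text{position component of }\ e^{(\tau-s)J_0}\hat Z_m-\int_s^\tau K_0(\tau-r)f(\hat X_m)\ud r+\Xi_{s,\tau},\\
\hat Z_{m+1}&=e^{hJ_0}\hat Z_m-hK_0(t-\tau)f(Y)+\Xi_{s,t}.
\end{aligned}
\end{equation}
The output is $\hat X_n$. Each step queries $(\hat X_m,\tau)$ and then $(Y,t)$. Together with the prescribed first query, this makes $2n+1$ queries.

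\subsection{Quadratic potentials in 1D.}\label{sec:quad}
Let $Z^0=(X^0,V^0)$ solve \eqref{eq:uld} with $d=1$ and $U(x)=ux^2/2$, where $\ell<u<L$. For $C_x,C_v>0$, define
\begin{equation}\label{eq:P}
\begin{gathered}
\mathcal E:=\Bigl\{\sup_{t\le T}X^0_t\ge2C_x,\quad \inf_{t\le T}X^0_t\le-2C_x,\quad \sup_{t\le T}|V^0_t|\le C_v/2\Bigr\},\\
\mathsf P(C_x,C_v,u,T):=\prob(\mathcal E).
\end{gathered}
\end{equation}
For $u<u_R\le L$, let $\theta=C_x/(2C_v)$, $\rho_R=\sqrt{1-u_R/L}$ and
\begin{equation}\label{eq:Cbar}
\overline C(C_x,C_v,u_R,L,T):=\frac{e^{-(1-\rho_R)(T-3\theta)}}{2LC_v}\int_0^\theta e^{-2\rho_Rs}\ud s .
\end{equation}
Evaluating the integral for $\rho_R>0$ and for $\rho_R=0$ gives the two cases of \cite[(3.5)]{CLW}. Comparing \eqref{eq:Cbar} with \eqref{eq:kernel} factor by factor shows that
\begin{equation}\label{eq:klower}
k_{u_R/L}(T-s)\ge2LC_v\overline C\qquad\text{whenever }3\theta\le s\le T-\theta .
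\end{equation}

We check that $\Clow>0$, following \cite{CLW}. By \eqref{eq:duhamel}, $X^0_t=\frac2{\sqrt L}\int_0^tk_{u/L}(t-s)\ud W_s$. So $X^0_{T/2}$ has positive variance, and $X_T^0$ has positive conditional variance given $(W_s)_{s\le T/2}$. This Gaussian pair is therefore nondegenerate, and $\prob(X^0_{T/2}\le-2C_x,\ X^0_T\ge2C_x)>0$. Each path of $V^0$ is bounded on $[0,T]$, so $\mathsf P>0$ for large $C_v$.

\section{Proof of Theorem~\ref{thm:main}}

Sec.~\ref{sec:pert} states the effect of changing one bump. The lower bound is deduced from it in Sec.~\ref{sec:lower}, and the statement itself is proved in Sec.~\ref{sec:pertproof}. Sec.~\ref{sec:upper} treats the upper bound. Throughout, $N\ge N_0$; in particular, $N\ge\max\{T,T^2\}$.

\subsection{Perturbation by a single bump.}\label{sec:pert}
Fix $C_x,C_v>0$ and $\ell<u<u_R\le L$, and put $\xi=\min\{u-\ell,u_R-u\}$ and $\delta=C_x/(2N)$. The $2N$ intervals $I_j=(j\delta,(j+1)\delta)$, $-N\le j<N$, are disjoint and lie in $[-C_x/2,C_x/2]$. The $C^1$ functions
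\[
g_j(y)=\frac{\xi\delta}{\pi}\sin^2\Bigl(\frac{\pi y}{\delta}\Bigr)\mathbf 1_{I_j}(y)
\qquad\text{satisfy}\qquad
0\le g_j\le L\delta,\quad |g_j'|\le\xi,\quad \int_\Real g_j=\frac{\xi\delta^2}{2\pi}.
\]
For an array of signs $\sigma=(\sigma_{ij})\in\{-1,1\}^{d\times2N}$, define $U_\sigma$ by $U_\sigma(0)=0$ and
\[
\partial_iU_\sigma(x)=ux_i-\sum_j\sigma_{ij}\,g_j(x_i),\qquad 1\le i\le d .
\]
The Hessian is diagonal with entries in $[\ell,u_R]$, and $\nabla U_\sigma(0)=0$. Thus $U_\sigma\in\mathcal F$ and $x^\star=0$. Let $\sigma^{ij}$ be $\sigma$ with the sign $\sigma_{ij}$ reversed, and let $\mathcal E_i$ be the event \eqref{eq:P} for the Brownian motion $W^{(i)}$.

\begin{proposition}\label{prop:flip}
For all $\sigma$, $i$, $j$ and all $\omega\in\mathcal E_i$,
\[
\sigma_{ij}\Bigl(X_T^{(i)}(U_\sigma,\omega)-X_T^{(i)}(U_{\sigma^{ij}},\omega)\Bigr)\ge2\gamma,
\qquad\text{where }\ \gamma:=\frac{\overline C\xi\delta^2}{\pi}=\frac{C_x^2\,\xi\,\overline C}{4\pi N^2}.
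\]
\end{proposition}

\subsection{Proof of the lower bound.}\label{sec:lower}
Let $A\in\randalg_N$ and let $\sigma$ be uniformly distributed. Fix a coordinate $i$, a path $\omega\in\mathcal E_i$ and a seed $\wt\omega$. Let $B(\sigma)$ be the set of $j$ such that, when $A$ runs on $U_\sigma$, no query point has its $i$th coordinate in $I_j$. There are $2N$ intervals and $N$ queries, so $|B(\sigma)|\ge N$. Define the error and the sum of the unseen signs,
\[
F(\sigma)=X_T^{(i)}(U_\sigma,\omega)-A^{(i)}(U_\sigma,\omega,\wt\omega),\qquad
S(\sigma)=\sum_{j\in B(\sigma)}\sigma_{ij}.
\]

The gradients of $U_\sigma$ and $U_{\sigma^{ij}}$ agree outside $\{x:x_i\in I_j\}$. So if $j\in B(\sigma)$, the runs of $A$ on these two potentials coincide query by query. They have the same output, and $B(\sigma^{ij})=B(\sigma)$. In particular, $\sigma\mapsto\sigma^{ij}$ is an involution of $\{\sigma:j\in B(\sigma)\}$. Pairing $\sigma$ with $\sigma^{ij}$ on this set and summing over $j$, we find for every function $G$ that
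\[
\ee_\sigma[SG]=\ee_\sigma\sum_{j\in B(\sigma)}\tfrac12\,\sigma_{ij}\bigl(G(\sigma)-G(\sigma^{ij})\bigr).
\]
For $G=S$, each summand equals $1$. For $G=F$, the outputs cancel and each summand is at least $\gamma$, by Proposition~\ref{prop:flip}. The Cauchy--Schwarz inequality now gives
\[
\ee_\sigma F^2\ \ge\ \frac{(\ee_\sigma[SF])^2}{\ee_\sigma S^2}\ \ge\ \gamma^2\,\ee_\sigma|B(\sigma)|\ \ge\ \gamma^2N .
\]
Integrate over $\wt\omega$ and over $\omega\in\mathcal E_i$, and sum over $i$:
\[
e_{\mathcal F,\Lambda}(A)^2\ \ge\ \ee_\sigma\ee_{\omega,\wt\omega}\bigl|X_T(U_\sigma,\omega)-A(U_\sigma,\omega,\wt\omega)\bigr|^2
\ \ge\ d\,\mathsf P\,\gamma^2N=\mathsf P\,\Bigl(\frac{C_x^2\,\xi\,\overline C}{4\pi}\Bigr)^2\frac{d}{N^3}.
\]
Since $N_0$ does not depend on $C_x,C_v,u,u_R$, we may take the supremum over these parameters. This is the lower bound in \eqref{eq:main}. \qed

\subsection{Proof of Proposition~\ref{prop:flip}.}\label{sec:pertproof}
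For $U_\sigma$ the coordinates of \eqref{eq:uld} decouple, so we may take $d=1$ and drop the index $i$. Let $Z^\pm=(X^\pm,V^\pm)$ and $f_\pm$ correspond to $\sigma_j=\pm1$, with the other signs fixed. Setting $\Delta=X^+-X^-$, we must show that $\Delta_T\ge2\gamma$ on $\mathcal E$.

\medskip\noindent\emph{Step (1): The path crosses the bump.}
Apply \eqref{eq:duhamel} with $a=u/L$ to $Z^+$ and $Z^0$, and subtract. Since $|ay-f_+(y)|\le\delta$ for all $y$, the bounds \eqref{eq:kbounds} give
\[
|X_t^+-X_t^0|,\ |V_t^+-V_t^0|\ \le\ T\delta=\frac{TC_x}{2N}\ \le\ \min\{C_x,\,C_v/2\}.
\]
The last inequality uses $N\ge\max\{T,T^2\}$ and $2C_x\le TC_v/2$, which holds because $X^0$ reaches $2C_x$ at speed at most $C_v/2$.

Thus $X^+$ has speed at most $C_v$ and visits both $C_x$ and $-C_x$, in some order, at times $s_1<s_2\le T$. It starts at $0$ and moves by at most $C_x/2$ in time $\theta$. Hence $s_1\ge2\theta$ and $s_2\ge s_1+4\theta$, and the points $X^+_{s_1+\theta}$ and $X^+_{s_2-\theta}$ lie on opposite sides of $(-C_x/2,C_x/2)\supseteq I_j$. By the chain rule,
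\begin{equation}\label{eq:cross}
\frac{\xi\delta^2}{2\pi}=\biggl|\int_{s_1+\theta}^{s_2-\theta}g_j(X_s^+)V_s^+\ud s\biggr|\le C_v\int_{3\theta}^{T-\theta}g_j(X_s^+)\ud s .
\end{equation}

\medskip\noindent\emph{Step (2): The nonlinear term has a favorable sign.}
Now choose $a=u_R/L$, so that $y\mapsto ay-f_-(y)$ has derivative in $[0,1]$. Apply \eqref{eq:duhamel} to $Z^+$ and $Z^-$, and subtract. As $f_--f_+=2g_j/L$, we obtain
\[
\Delta_t=\int_0^tk_a(t-s)\Bigl(c_s\Delta_s+\frac2L\,g_j(X_s^+)\Bigr)\ud s,\qquad 0\le c_s\le1,
\]
where $c_s$ is the average of that derivative between $X_s^-$ and $X_s^+$. Since $0\le k_a\le1$ and $g_j\ge0$, the negative part $w_t=\max\{-\Delta_t,0\}$ satisfies $w_t\le\int_0^tw_s\ud s$. By Gr\"onwall's inequality $w=0$, so $c_s\Delta_s\ge0$. Dropping this term and using \eqref{eq:klower} and \eqref{eq:cross}, we conclude that
\[
\Delta_T\ \ge\ 4C_v\overline C\int_{3\theta}^{T-\theta}g_j(X_s^+)\ud s\ \ge\ \frac{2\overline C\xi\delta^2}{\pi}=2\gamma .
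\]
This proves the proposition. \qed

\subsection{Proof of the upper bound.}\label{sec:upper}
Let $U\in\mathcal F$, and run \eqref{eq:rmm} with $n=\lfloor(N-1)/2\rfloor$ steps, which takes at most $N$ queries. Then $n\ge N/4$ and $n\ge T^2$, so $nh^2\le1$ and $h\le1$. Because $f$ is Lipschitz, $\sup_{t\le T}|Z_t|$ and all the iterates are square integrable. This justifies the expectations below.

\medskip\noindent\emph{Step (1): A bound for the exact solution.}
The process $\Psi=X+V/2$ satisfies $\ud\Psi_t=-\frac12f(X_t)\ud t+L^{-1/2}\ud W_t$. By It\^o's formula and $\operatorname{tr}\nabla^2U\le Ld$, the drift of
\[
\mathcal L_t:=\frac{U(\Psi_t)-U(x^\star)}{L}+\frac{|V_t|^2}{4}
\]
is at most
\begin{align*}
-\tfrac12f(\Psi)\cdot f(X)-|V|^2-\tfrac12V\cdot f(X)+\tfrac{3d}{2L}
&\le-\tfrac12|f(X)|^2-|V|^2+\tfrac34|V|\,|f(X)|+\tfrac{3d}{2L}\\
&\le-\tfrac14\bigl(|f(X)|^2+|V|^2\bigr)+\tfrac{3d}{2L},
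\end{align*}
where we used $|f(\Psi)-f(X)|\le|V|/2$. Since $\mathcal L_0=0\le\mathcal L_T$, it follows that
\begin{equation}\label{eq:moment}
\ee\int_0^T\bigl(|V_t|^2+|f(X_t)|^2\bigr)\ud t\le\frac{6dT}{L}.
\end{equation}

\medskip\noindent\emph{Step (2): One step of the method.}
On the step $[s,t]=[mh,(m+1)h]$, write
\[
D_m=\hat Z_m-Z_s=(x,v),\qquad b_m=\int_s^t\bigl(|V_r|+|f(X_r)|\bigr)\ud r,\qquad R=|D_m|+b_m .
\]
Subtracting \eqref{eq:duhamel} with $a=0$ from \eqref{eq:rmm} cancels the noise and leaves
\begin{align*}
Y-X_\tau&=x+k_0(\tau-s)\,v+\int_s^\tau k_0(\tau-r)\bigl(f(X_r)-f(\hat X_m)\bigr)\ud r,\\
D_{m+1}&=e^{hJ_0}D_m-hK_0(t-\tau)\bigl(f(Y)-f(X_\tau)\bigr)+M,
\end{align*}
where
\[
M:=\int_s^tK_0(t-r)f(X_r)\ud r-hK_0(t-\tau)f(X_\tau).
\]
The quadrature error $M$ has mean zero given $W$ and the earlier random times, and these determine $D_m$. Moreover $M=\mathcal O(hb_m)$, because the integrand $K_0(t-r)f(X_r)$ has derivative $\mathcal O(|V_r|+|f(X_r)|)$ in $r$.

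We have $0\le k_0\le h$ on $[0,h]$ and $|f(X_r)-f(\hat X_m)|\le|X_r-X_s|+|x|\le R$, so $Y-X_\tau=x+\mathcal O(hR)$. Next, $f(Y)-f(X_\tau)=H(Y-X_\tau)$, where $H$ is the average of $\nabla^2U/L$ over the segment from $X_\tau$ to $Y$. This matrix is symmetric, with $0\le H\le I$. Finally, $e^{hJ_0}=I+hJ_0+\mathcal O(h^2)$ and $K_0(t-\tau)=(0,1)^\top+\mathcal O(h)$. Altogether,
\begin{equation}\label{eq:step}
D_{m+1}-D_m=h\,(v,\,-2v-Hx)+M+\mathcal O(h^2R),
\end{equation}
and in particular $D_{m+1}-D_m=\mathcal O(hR)$.

\medskip\noindent\emph{Step (3): Summation.}
Use the norm $\|(x,v)\|^2=|x|^2+|x+v|^2$, which is equivalent to the Euclidean norm with universal constants. In the associated inner product,
\[
\bigl\langle(x,v),(v,-2v-Hx)\bigr\rangle=-|v|^2+\tfrac14\,v\cdot Hv-\bigl(x+\tfrac v2\bigr)\cdot H\bigl(x+\tfrac v2\bigr)\le0 .
\]
Hence \eqref{eq:step} gives $\|D_{m+1}\|^2\le\|D_m\|^2+2\langle D_m,M\rangle+\mathcal O(h^2R^2)$. The middle term has mean zero, so for a universal constant $C$,
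\[
\ee\|D_{m+1}\|^2\le(1+Ch^2)\,\ee\|D_m\|^2+Ch^2\,\ee\, b_m^2 .
\]
Here $D_0=0$ and $(1+Ch^2)^n\le e^C$. By the Cauchy--Schwarz inequality and \eqref{eq:moment},
\[
\ee|\hat X_n-X_T|^2\ \lesssim\ h^2\sum_{m=0}^{n-1}\ee\, b_m^2\ \le\ 2h^3\cdot\frac{6dT}{L}\ \lesssim\ \frac{T^4}{L}\,\frac{d}{N^3}.
\]
This is the upper bound in \eqref{eq:main}, and Theorem~\ref{thm:main} is proved. \qed

\begin{thebibliography}{99}

\bibitem{ACZ} J.~M. Altschuler, S.~Chewi, and M.~S. Zhang, \emph{Shifted composition IV: Toward ballistic acceleration for log-concave sampling}, arXiv:2506.23062, 2025.

\bibitem{Bak} N.~S. Bakhvalov, \emph{On the approximate calculation of multiple integrals} (in Russian), Vestnik Moskov. Univ. Ser. Mat. Mekh. Astron. Fiz. Khim., 4:3--18, 1959.

\bibitem{BM} N.~Bou-Rabee and M.~Marsden, \emph{Unadjusted Hamiltonian MCMC with stratified Monte Carlo time integration}, arXiv:2211.11003, 2022.

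\bibitem{CLW} Y.~Cao, J.~Lu, and L.~Wang, \emph{Complexity of randomized algorithms for underdamped Langevin dynamics}, Commun. Math. Sci., 19(7):1827--1853, 2021; arXiv:2003.09906.

\bibitem{CCLZ} F.~Chen, S.~Chewi, J.~Lu, and M.~S. Zhang, \emph{Sharp dimensional analysis of midpoint methods for Langevin sampling}, arXiv:2610.06308, 2026.

\bibitem{CCBJ} X.~Cheng, N.~S. Chatterji, P.~L. Bartlett, and M.~I. Jordan, \emph{Underdamped Langevin MCMC: A non-asymptotic analysis}, Proceedings of the 31st Conference on Learning Theory, 300--323, 2018.

\bibitem{HM} S.~Heinrich and B.~Milla, \emph{The randomized complexity of initial value problems}, J. Complexity, 24(2):77--88, 2008.

\bibitem{MT} G.~N. Milstein and M.~V. Tretyakov, \emph{Stochastic Numerics for Mathematical Physics}, Springer, 2004.

\bibitem{Nov} E.~Novak, \emph{Deterministic and Stochastic Error Bounds in Numerical Analysis}, Lecture Notes in Mathematics 1349, Springer, 1988.

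\bibitem{OS} R.~O'Donnell and R.~A. Servedio, \emph{Learning monotone decision trees in polynomial time}, SIAM J. Comput., 37(3):827--844, 2007.

\bibitem{Sat} D.~H. Sattinger, \emph{Monotone methods in nonlinear elliptic and parabolic boundary value problems}, Indiana Univ. Math. J., 21:979--1000, 1972.

\bibitem{SL} R.~Shen and Y.~T. Lee, \emph{The randomized midpoint method for log-concave sampling}, Advances in Neural Information Processing Systems 32, 2019; arXiv:1909.05503.

\bibitem{SN} R.~Srinivasan and D.~Nagaraj, \emph{Poisson midpoint method for log concave sampling: Beyond the strong error lower bounds}, arXiv:2506.07614, 2025.

\bibitem{YKD} L.~Yu, A.~Karagulyan, and A.~Dalalyan, \emph{Langevin Monte Carlo for strongly log-concave distributions: Randomized midpoint revisited}, arXiv:2306.08494, 2023.

\end{thebibliography}

\end{document}
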